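\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb R}
\newcommand{\PSD}{\mathbb S_+^p}
\newcommand{\PD}{\mathbb S_{++}^p}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Vh}{\widehat V}
\newcommand{\xh}{\hat x}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title[Robust Covariance Estimators for the Exact Frobenius Error]
{Distributionally Robust Covariance Estimators\\ for the Exact Frobenius Error:\\
From Shrinking to Inflating the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

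\begin{document}

\begin{abstract}
Yue, Rychener, Kuhn and Nguyen obtained nonlinear shrinkage estimators by minimizing a
worst-case loss over a divergence ball of covariance matrices. Their loss is the squared
Frobenius error minus the squared norm of the unknown covariance matrix, a term that varies
over the ball. We restore this term with an arbitrary weight $\theta\in[0,1]$, which covers
their problem, the relative Frobenius error and the exact Frobenius error. We prove their main
theorem without its rearrangement assumption. For all seven of their divergences, we show that
their estimator stays optimal precisely up to a threshold $\theta^\star\in(0,1)$, which we
determine to first order for small balls, and that the minimax estimator for the exact error
shrinks no eigenvalue at all. Beyond the threshold there is no saddle point. We nevertheless
solve the problem for all weights and radii for a class of divergences that contains the
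Kullback-Leibler, Fisher-Rao, inverse Stein and Jeffreys divergences. The worst case is attained
at one of $p+1$ matrices, each determined by a univariate convex equation, where $p$ is the dimension.
\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a sample covariance matrix tend to be too dispersed, and many estimators
correct them while keeping the sample eigenvectors \cite{LW04,LW20}. Distributionally robust
optimization offers a way to derive such corrections from a decision problem. One surrounds a
nominal estimate $\Sh$ by the ball
\[
 \B=\{\Sigma\in\PSD: D(\Sigma,\Sh)\le\eps\}
\]
of a divergence $D$ and guards against every centered distribution whose covariance matrix
lies in~$\B$. Nguyen, Kuhn and Mohajerin Esfahani \cite{NKM} obtained a shrinkage estimator of
the precision matrix from a Gaussian model of this kind with a Wasserstein ball. Yue, Rychener,
Kuhn and Nguyen \cite{YRKN} then treated the covariance matrix and a large class of divergences.
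Their main theorem gives a quasi-closed formula for the matrix $X$ that minimizes the worst case
of $\Tr[X^2]-2\Tr[\Sigma X]$ over $\Sigma\in\B$. Chen, Nguyen and Xu \cite{CNX} added Stein's loss
to this objective and obtained shrinkage towards a positive target for convex divergences.

In all these models the loss is affine in $\Sigma$. The estimation error $\fro{X-\Sigma}^2$ is
not: it exceeds the loss of \cite{YRKN} by $\Tr[\Sigma^2]$. This term can be dropped when
$\Sigma$ is fixed, but not when an adversary chooses~$\Sigma$. We therefore study the problems
\begin{equation}\label{eq:P}\tag{P$_\theta$}
 \min_{X\in\PSD}\ \sup_{\Sigma\in\B}\ \ell_\theta(X,\Sigma),\qquad
 \ell_\theta(X,\Sigma)=\fro{X-\Sigma}^2-(1-\theta)\fro{\Sigma}^2,\qquad \theta\in[0,1].
\end{equation}
The weight $\theta=0$ gives the problem of \cite{YRKN}, and $\theta=1$ gives the exact
worst-case Frobenius error. An intermediate weight gives the worst-case relative error.
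Our contributions are the following.
\begin{itemize}[leftmargin=5mm]
\item We extend \cite[Theorem~1]{YRKN} from $\theta=0$ to the exact range
$[0,\theta^\star]$ of weights at which a saddle point exists, and we remove its rearrangement
assumption.
\item For all seven divergences of \cite{YRKN} we bound $\theta^\star$ from both sides. The
bounds show that $1-\theta^\star$ is of order $\sqrt\eps$ and determine it up to
$\mathcal O(\eps)$. This sharpens the error guarantee of their estimator by the optimal factor.
\item For a class of affine-invariant divergences, whose balls need not be convex, we solve
\eqref{eq:P} for every weight, radius and dimension. The number of univariate equations to be
solved is polynomial in $p$ and logarithmic in the inverse accuracy.
\item We show that shrinkage is reversed under the exact error. For all seven divergences the
solution at $\theta=1$ dominates $\Sh$. In the affine-invariant class, larger eigenvalues are
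inflated by factors at least as large, so the condition number cannot improve.
\end{itemize}

At $\theta=1$ we seek the Chebyshev center of $\B$. Such centers are a classical device in
bounded error estimation, where they are usually approximated by relaxation \cite{EBT}.
Reimherr, Bharath and Soto \cite{RBS} considered the largest Frobenius distance from $I_p$ in a
Fisher-Rao ball around $I_p$. The case $\theta=1$ is also an instance of ex-ante regret
minimization; see \cite{FB,NK} for Wasserstein models. Fiechtner and Blanchet \cite{FB} show that
worst-case regret is NP-hard to evaluate in general, and they observe in a newsvendor model that
regret and worst-case loss can move a decision in opposite directions. Weighting the benchmark
in a regret criterion is a known idea as well \cite{Lan}. To our knowledge, \eqref{eq:P} has not
been solved before for $\theta>0$.

\textbf{Notation.} Throughout, $p\ge2$. The cones of positive semidefinite and positive definite
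$p\times p$ matrices are $\PSD$ and $\PD$, and $\langle A,B\rangle=\Tr[AB]$. We fix a spectral
decomposition $\Sh=\Vh\Diag(\xh)\Vh^\top$ with $\xh_1\le\dots\le\xh_p$ and write $\hat v_p$ for
the last column of $\Vh$. Inequalities between vectors are entrywise, and $\ell_\theta(x,\sigma)$
stands for $\ell_\theta(\Diag(x),\Diag(\sigma))$.

\section{Overview of Main Results}

We say that the \emph{minimax property holds at $\theta$} if
$\max_{\Sigma\in\B}\min_{X\in\PSD}\ell_\theta(X,\Sigma)$ is attained and equals the optimal
value of \eqref{eq:P}. The analysis in \cite{YRKN} rests on this property at $\theta=0$. It cannot
hold at $\theta=1$, where the inner minimum vanishes identically. Moreover, for $\theta>0$ we have
\begin{equation}\label{eq:far}
 \ell_\theta(X,\Sigma)=\theta\fro{\Sigma-X/\theta}^2-(1/\theta-1)\fro{X}^2 .
\end{equation}
The adversary thus looks for a point of $\B$ \emph{farthest} from $X/\theta$. This is a
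non-convex problem even when $\B$ is convex, and it is the main obstacle to solving~\eqref{eq:P}.

\begin{table}[ht]
\small\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
Divergence & $D(\Sigma,\Sh)$ & $w(r)$\\ \hline\hline
Kullback-Leibler & $\frac12\sum_i(r_i-1-\log r_i)$ & $2r$\\ \hline
Fisher-Rao & $\sum_i(\log r_i)^2$ & $\frac12\int_1^2r^a\,\mathrm da$\\ \hline
Inverse Stein & $\frac12\sum_i(r_i^{-1}-1+\log r_i)$ & $2r^2$\\ \hline
Jeffreys & $\frac12\sum_i(r_i+r_i^{-1}-2)$ & $2r^2/(1+r)$\\ \hline\hline
Wasserstein & $\Tr[\Sigma+\Sh-2(\Sh^{1/2}\Sigma\Sh^{1/2})^{1/2}]$ & \\ \hline
Quadratic & $\Tr[(\Sigma-\Sh)^2]$ & \\ \hline
Weighted quadratic & $\Tr[(\Sigma-\Sh)^2\Sh^{-1}]$ & \\ \hline
\end{tabular}
\medskip
\caption{The seven divergences of \cite{YRKN}. Here $r_1,\dots,r_p$ are the eigenvalues of
$\Sh^{-1}\Sigma$, and $w$ is the function in Assumption~\ref{as:aff}. The first four divergences
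are infinite unless $\Sigma,\Sh\in\PD$, and the last is infinite unless $\Sh\in\PD$.}
\label{tab}
\end{table}

\begin{informaltheorem}[Robust estimator for a general weight (informal)]
For every divergence in Table~\ref{tab} and regular inputs $\Sh$ and $\eps$, problem
\eqref{eq:P} has a unique solution, which shares the eigenvectors of $\Sh$ and dominates
$\theta\Sh$. It equals the shrinkage estimator of \cite{YRKN} if and only if $\theta$ does not
exceed a threshold $\theta^\star\in(0,1)$. For the first four divergences and every $\theta>0$,
its eigenvalues minimize a strongly convex function on a box in $\R^p$, and this function can be
evaluated by solving $p+1$ univariate convex equations.
\end{informaltheorem}

Theorems~\ref{thm:main} and~\ref{thm:zoo} make this precise. For the last three divergences,
Section~\ref{sec:zoo} gives closed forms beyond the threshold. They cover the quadratic
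divergence completely, the weighted quadratic divergence for $\eps\le\xh_p$, and the
Wasserstein divergence for $\theta=1$ and radii that are small relative to $\xh_p-\xh_{p-1}$.
We do not compute the estimator in the remaining cases.

\section{Distributionally Robust Covariance Estimators for General Weights}

\subsection{Assumptions}

\begin{assumption}[Equivariant divergence with a generator]\label{as:D}
The function $D:\PSD\times\PSD\to[0,\infty]$ satisfies $D(VXV^\top,VYV^\top)=D(X,Y)$ for all
orthogonal $V$, and $D(\Diag(x),\Diag(y))=\sum_i d(x_i,y_i)$ for a function
$d:\R_+^2\to[0,\infty]$. For each $b>0$, the function $d(\cdot,b)$ vanishes exactly at $b$, is
continuous from $\R_+$ to $[0,\infty]$, is continuously differentiable on $(0,\infty)$, and is
convex on $[0,b]$.
\end{assumption}

\begin{assumption}[Regular inputs]\label{as:in}
We have $d(\xh_i,\xh_i)=0$ for all $i$, and $0<\eps<\sum_i d(0,\xh_i)$.
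\end{assumption}

These conditions are implied by Assumptions 2--4 of \cite{YRKN}. They omit the rearrangement
property \cite[Assumption~2(c)]{YRKN}, and this is a strict relaxation. For instance,
$D(X,Y)=\Tr[(X-Y)^2Y]$ with $Y\in\PD$ satisfies Assumption~\ref{as:D} and has compact convex
balls, so the minimax property holds at $\theta=0$. It violates the rearrangement inequality,
because for $Y=\Diag(1,2)$ it equals $48$ at $X=\Diag(5,6)$ and $43$ at $X=\Diag(6,5)$.

The next assumption is used to solve \eqref{eq:P} when there is no saddle point.

\begin{assumption}[Affine-invariant divergence]\label{as:aff}
We have $\Sh\in\PD$ and $\eps>0$. The divergence is infinite outside $\PD\times\PD$, and on this
set $D(X,Y)=\sum_i f(r_i)$, where $r_1,\dots,r_p$ are the eigenvalues of $Y^{-1}X$ and
\[
 f(r)=\int_1^r\frac{u-1}{w(u)}\,\mathrm du .
\]
Here $w$ is continuously differentiable on $(0,\infty)$ with $w(0+)=0$, the derivative $w'$ is
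positive and non-decreasing, and $w'(r)/r$ is non-increasing.
\end{assumption}

Lemma~\ref{lem:f} shows that Assumption~\ref{as:aff} implies Assumptions~\ref{as:D}
and~\ref{as:in} and the compactness of~$\B$. It also shows that $f(r)=e$ has roots
$r_-(e)\le1\le r_+(e)$ for each $e\ge0$. We denote their midpoint by
\[
 m(e)=\tfrac12\big(r_-(e)+r_+(e)\big).
\]

\subsection{Construction of the Estimator}

Let $\C=\{\sigma\in\R_+^p:\sum_i d(\sigma_i,\xh_i)\le\eps\}$. We first recall the estimator of
\cite{YRKN}. For $\gamma,b>0$ let $s(\gamma,b)$ be the root $a\in(0,b)$ of
$2a+\gamma\,\partial_ad(a,b)=0$, and put $s(\gamma,0)=0$. Let $\gamma^\star>0$ solve
$\sum_i d(s(\gamma,\xh_i),\xh_i)=\eps$. Both roots exist and are unique by Lemma~\ref{lem:s}.
The shrinkage estimator is
\[
 X^\circ=\Vh\Diag(x^\circ)\Vh^\top,\qquad x_i^\circ=s(\gamma^\star,\xh_i).
\]
We define the threshold $\theta^\star$ as the supremum of all $\theta\in[0,1]$ such that
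\begin{equation}\label{eq:cert}
 \fro{X^\circ-\Sigma}^2\le(1-\theta)\big(\fro{\Sigma}^2-\fro{X^\circ}^2\big)\qquad\forall\,\Sigma\in\B,
\end{equation}
with $\theta^\star=-\infty$ if there is no such $\theta$.

Beyond the threshold, the single map $s$ is replaced by two maps. Under Assumption~\ref{as:aff},
for $\mu>0$ and $c\ge b>0$, let $s^-(\mu,c,b)$ and $s^+(\mu,c,b)$ be the smallest and the
largest root $a>0$ of
\begin{equation}\label{eq:branch}
 a-c=\mu\,\partial_ad(a,b).
\end{equation}
Given a vector $y\ge\xh$ and an index $j\in\{0,\dots,p\}$, put
\[
 a^j_i(\mu)=\begin{cases}s^+(\mu,y_i,\xh_i)&\text{if }i=j,\\ s^-(\mu,y_i,\xh_i)&\text{if }i\ne j,\end{cases}
 \qquad\quad F_j(\mu)=\sum_{i=1}^p d\big(a^j_i(\mu),\xh_i\big)-\eps .
\]
If $F_j$ has a root, let $\mu_j$ be the largest one and call $\sigma^j(y)=a^j(\mu_j)\in\C$ a
\emph{candidate}. Thus the $j$-th candidate raises at most the $j$-th nominal eigenvalue, and
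$\sigma^0(y)$ raises none.

\begin{theorem}[Robust estimator for a general weight (formal)]\label{thm:main}
Let Assumptions~\ref{as:D} and~\ref{as:in} hold, let $\theta\in[0,1]$, and if $\theta>0$ let $\B$ be compact.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:P} has a unique solution, which is of the form
$X^\star_\theta=\Vh\Diag(x^\star_\theta)\Vh^\top$.
\item We have $\theta^\star<1$. The minimax property holds at $\theta$ if and only if
$\theta\le\theta^\star$, and then $X_\theta^\star=X^\circ$. If $0<\theta^\star<\theta$, then
$X^\star_\theta\ne X^\circ$.
\item If Assumption~\ref{as:aff} holds and $\theta>0$, then
\begin{equation}\label{eq:finite}
 \max_{\Sigma\in\B}\ell_\theta\big(\Vh\Diag(x)\Vh^\top,\Sigma\big)
 =\max_j\ \ell_\theta\big(x,\sigma^j(x/\theta)\big)\qquad\forall\,x\ge\theta\xh ,
\end{equation}
where $j$ indexes the at most $p+1$ candidates. Moreover, $x^\star_\theta$ is the only vector
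$x\ge\theta\xh$ that is a convex combination of candidates attaining the maximum in \eqref{eq:finite}.
\end{enumerate}
\end{theorem}

At $\theta=0$, assertions (i) and (ii) give \cite[Theorem~1]{YRKN} without the rearrangement
property. The weights of the convex combination in (iii) form an optimal mixed strategy of the
adversary. The proof of (iii) has three steps. The first passes from matrices to vectors.

\begin{proposition}[Reduction to vectors]\label{prop:red}
If Assumption~\ref{as:aff} holds, then for all $x\in\R^p$ and $\theta\in[0,1]$,
\[
 \max_{\Sigma\in\B}\ell_\theta\big(\Vh\Diag(x)\Vh^\top,\Sigma\big)=\max_{\sigma\in\C}\ell_\theta(x,\sigma).
\]
\end{proposition}

The second step confines the estimator to the region in which the candidates are defined.

\begin{proposition}[Lower bound on the estimator]\label{prop:low}
Suppose that Assumption~\ref{as:aff} holds, or that $D$ is listed in Table~\ref{tab} and
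Assumption~\ref{as:in} holds. Then $X^\star_\theta\succeq\theta\Sh$ for all $\theta\in[0,1]$.
\end{proposition}

The third step solves the adversary's problem in this region. The first-order conditions leave
$2^p$ choices of branches in \eqref{eq:branch}, and each choice may admit several multipliers.
The second-order conditions eliminate all but $p+1$ points. The use of a convex equation for the
multiplier is modeled on Mart\'inez's analysis of local minimizers of trust region problems~\cite{Mar}.

\begin{proposition}[Farthest points]\label{prop:far}
Let Assumption~\ref{as:aff} hold and $y\ge\xh$. Every $F_j$ is a differentiable convex function
of $\log\mu$, and $F_0$ has exactly one root. A point $\sigma\in\C$ farthest from $y$ has at most
one index $j$ with $\sigma_j>\xh_j$. It equals $\sigma^j(y)$ if there is such an index and
$\sigma^0(y)$ otherwise.
\end{proposition}

\subsection{Properties of the Estimator}\label{sec:prop}

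\subsubsection{Efficient Computation}
The maps $s^\pm$ are evaluated by inverting monotone functions (Lemma~\ref{lem:branch}), and
$F_j=0$ is a convex equation in $\log\mu$. We measure the work that follows the diagonalization of
$\Sh$ by the number of such equations, which we take to be solved exactly.

\begin{proposition}[Complexity]\label{prop:comp}
Let Assumption~\ref{as:aff} hold, $\theta\in(0,1]$ and $\delta\in(0,1)$. The ellipsoid method
finds a matrix $X$ with $\fro{X-X^\star_\theta}\le\delta\,r_+(\eps)\fro{\Sh}$ in
$\mathcal O(p^2\log(p/\delta))$ iterations, each of which solves at most the $p+1$ equations $F_j=0$.
\end{proposition}

\subsubsection{Inflation of the Spectrum}
For the divergences in Table~\ref{tab}, the estimator $X^\circ$ satisfies $X^\circ\preceq\Sh$ and
$\kappa(X^\circ)\le\kappa(\Sh)$, where $\kappa$ is the condition number and $\Sh\in\PD$
\cite[\S~3.3]{YRKN}. Under the exact error and Assumption~\ref{as:aff}, both inequalities are reversed.

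\begin{proposition}[Inflation]\label{prop:infl}
Let Assumption~\ref{as:aff} hold. For every $\theta\in(0,1]$, the entries of $x^\star_\theta$ are
non-decreasing. For $\theta=1$, the ratios $k_i=(x^\star_1)_i/\xh_i$ satisfy
\[
 1\le k_1\le\dots\le k_p\le m(\eps)\qquad\text{and}\qquad k_p>1 .
\]
In particular, $X_1^\star\succeq\Sh$, $X^\star_1\neq\Sh$ and $\kappa(X^\star_1)\ge\kappa(\Sh)$.
\end{proposition}

The shrinkage in \cite{YRKN} is therefore a consequence of the loss as well as of the ball. We do
not claim that inflation lowers the average risk under any sampling model.

\subsubsection{Relative Error}
Dinkelbach's parametrization of fractional programs \cite{Din}, used for regret ratios in
\cite{Lan}, shows that \eqref{eq:P} also covers the relative error.

\begin{proposition}[Minimax relative error]\label{prop:rel}
Let Assumptions~\ref{as:D} and~\ref{as:in} hold, and let $\B$ be compact. The optimal value of
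\eqref{eq:P} is continuous and strictly increasing in $\theta$ and has a root
$\theta_{\rm r}\in[0,1)$. The matrix $X^\star_{\theta_{\rm r}}$ is the unique minimizer of
$\max_{\Sigma\in\B}\fro{X-\Sigma}^2/\fro{\Sigma}^2$ over $\PSD$, and the minimum is $1-\theta_{\rm r}$.
\end{proposition}

\section{A Zoo of Thresholds and Estimators}\label{sec:zoo}

We now locate the threshold. Let $\overline\theta=\min\{x_i^\circ/\xh_i:\xh_i>0\}$ be the
smallest shrinkage factor of $X^\circ$.

\begin{theorem}[Validation of assumptions and location of the threshold]\label{thm:zoo}
Let $D$ be listed in Table~\ref{tab}, and let Assumption~\ref{as:in} hold. Then
Assumption~\ref{as:D} holds, $\B$ is compact, and the first four divergences satisfy
Assumption~\ref{as:aff}. We have $0<\underline\theta\le\theta^\star\le\overline\theta<1$, where
\[
 \underline\theta=\begin{cases}
 \overline\theta/m(\eps)&\text{for the first four divergences},\\
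 \gamma^\star\big/\big(\gamma^\star+(2\sqrt{\xh_p}+\sqrt\eps)^2\big)&\text{for the Wasserstein divergence},\\
 \overline\theta&\text{for the two quadratic divergences}.
 \end{cases}
\]
For fixed $\Sh$ and $\eps\downarrow0$, we have $1-\overline\theta=\Theta(\sqrt\eps)$ and
$\theta^\star=\overline\theta+\mathcal O(\eps)$. The claims about the first four divergences hold
for every divergence satisfying Assumption~\ref{as:aff}.
\end{theorem}

The saddle point found in \cite{YRKN} amounts to the error guarantee \eqref{eq:cert} with
$\theta=0$. By Theorem~\ref{thm:zoo}, its right-hand side can be multiplied by
$1-\theta^\star=\Theta(\sqrt\eps)$, and no smaller factor is valid.

\subsection{The Affine-Invariant Estimators}
For the Kullback-Leibler divergence, \eqref{eq:branch} is quadratic and yields
$s^\pm(\mu,c,b)=\frac12(u\pm\sqrt{u^2-2\mu})$ with $u=c+\mu/(2b)$. Assumption~\ref{as:aff} also
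holds for $w(r)=\alpha r+(1-\alpha)r^2$ with $\alpha\in(0,1)$. Up to scaling, this gives the
R\'enyi divergences of order in $(0,1)$ between centered Gaussian distributions. If the largest
nominal eigenvalue is well separated, then it is the only one to be inflated.

\begin{corollary}[Rank-one inflation]\label{cor:aff}
Let Assumption~\ref{as:aff} hold, write $r_\pm=r_\pm(\eps)$, and suppose that
\begin{equation}\label{eq:gap}
 \frac{\xh_{p-1}^2}{\xh_p^2}\le\frac{\eps\,(r_+-r_-)}{(r_+-1)^2\,|f'(r_-)|}.
\end{equation}
Then $X_1^\star=\Sh+(m(\eps)-1)\,\xh_p\,\hat v_p\hat v_p^\top$. The right-hand side of
\eqref{eq:gap} tends to $1$ as $\eps\downarrow0$.
\end{corollary}

For the Fisher-Rao divergence, for example, $r_\pm=\exp(\pm\sqrt\eps)$ and $m(\eps)=\cosh\sqrt\eps$.

\subsection{The Wasserstein Estimator}
Although Proposition~\ref{prop:red} is not available here, the same effect occurs.

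\begin{proposition}[Wasserstein estimator]\label{prop:W}
If $D$ is the Wasserstein divergence and $0<49\,\eps\,\xh_p\le(\xh_p-\xh_{p-1})^2$, then
$X_1^\star=\Sh+\eps\,\hat v_p\hat v_p^\top$, and its worst-case squared error is $4\eps\xh_p$.
\end{proposition}

\subsection{The Quadratic Estimators}
Put $\omega_i=1$ for the quadratic divergence and $\omega_i=1/\xh_i$ for the weighted quadratic divergence.

\begin{proposition}[Quadratic estimators]\label{prop:Q}
Let $D$ be one of the two quadratic divergences, let Assumption~\ref{as:in} hold, and in the
weighted case let $\eps\le\xh_p$. For $\theta\in(\theta^\star,1]$ we have
\[
 (x^\star_\theta)_i=\frac{\theta\omega_i\,\xh_i}{(1-\theta)\omega_p+\theta\omega_i},\qquad i=1,\dots,p.
\]
\end{proposition}

\appendix
\section*{Appendix}
Appendix~\ref{app:A} proves Theorem~\ref{thm:main}, and Appendices~\ref{app:B} and~\ref{app:C}
prove the results of Sections~\ref{sec:prop} and~\ref{sec:zoo}. The loss and the divergence are
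invariant under simultaneous orthogonal conjugation, so we assume throughout that $\Vh=I_p$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

\subsection{Proof of Assertions (i) and (ii)}
The first lemma is \cite[Proposition~3]{YRKN}. We include a proof because our assumptions are weaker.

\begin{lemma}[The shrinkage estimator]\label{lem:s}
Under Assumptions~\ref{as:D} and~\ref{as:in}, the map $s$ and the number $\gamma^\star$ are
well-defined, and $x^\circ$ is the unique point of minimum norm in $\C$.
\end{lemma}

\begin{proof}
Fix $b>0$. On $(0,b)$, the function $\partial_ad(\cdot,b)$ is negative and non-decreasing, and it
tends to $0$ at $b$. Hence $a\mapsto-2a/\partial_ad(a,b)$ is an increasing homeomorphism from
$(0,b)$ onto $(0,\infty)$, with inverse $s(\cdot,b)$. It follows that
$\sum_id(s(\gamma,\xh_i),\xh_i)$ decreases strictly and continuously from $\sum_id(0,\xh_i)$ to
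$0$, which determines $\gamma^\star$. By strict convexity, $x_i^\circ$ is the unique minimizer of
$a^2+\gamma^\star d(a,\xh_i)$ on $[0,\xh_i]$. It is also the unique minimizer on $\R_+$, since any
$a>\xh_i$ is worse than $\xh_i$. For $x\in\C$ with $x\neq x^\circ$ we conclude that
$\|x\|_2^2\ge\|x\|_2^2+\gamma^\star(\sum_id(x_i,\xh_i)-\eps)>\|x^\circ\|_2^2$.
\end{proof}

\begin{lemma}[Optimality condition]\label{lem:opt}
Let $K$ be a non-empty compact subset of a Euclidean space, and put
$J(x)=\max_{\sigma\in K}\{\|x\|^2-2\langle x,\sigma\rangle+\theta\|\sigma\|^2\}$. Then $J$ has a
unique minimizer. It is the only point $x$ that is a convex combination of maximizers in the
definition of $J(x)$.
\end{lemma}

\begin{proof}
The function $J$ is finite and strongly convex. By Danskin's theorem, $\partial J(x)$ is the
convex hull of the vectors $2(x-\sigma)$, where $\sigma$ ranges over the maximizers.
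\end{proof}

The minimizer lies in the convex hull of $K$. For $K=\B$ or $K=\C$, the constraint $X\in\PSD$ or
$x\ge0$ is therefore redundant.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
The objective of \eqref{eq:P} is finite on $\PSD$, by compactness if $\theta>0$ and because
$\langle X,\Sigma\rangle\ge0$ if $\theta=0$. It is lower semicontinuous and strongly convex, so it
has a unique minimizer $X_\theta^\star$. Conjugation by a diagonal matrix with entries $\pm1$
fixes $\Sh$, hence preserves $\B$ and the objective, and hence fixes $X_\theta^\star$. Thus
$X^\star_\theta$ is diagonal, which proves (i).

Inequality \eqref{eq:cert} says that $\ell_\theta(X^\circ,\Sigma)\le\ell_\theta(X^\circ,X^\circ)$
on $\B$. Expanding the squares turns it into
\begin{equation}\label{eq:cert2}
 \theta\fro{\Sigma-X^\circ}^2\le2(1-\theta)\langle X^\circ,\Sigma-X^\circ\rangle\qquad\forall\,\Sigma\in\B.
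\end{equation}
This condition is closed in $\theta$, and it fails at $\theta=1$ because $\Sh\neq X^\circ$. If it
holds at some $\theta<1$, then the inner products are non-negative and it holds at all smaller
weights. Hence $\theta^\star<1$, and \eqref{eq:cert2} holds exactly for $\theta\le\theta^\star$.
In that case $(X^\circ,X^\circ)$ is a saddle point, because $X^\circ\in\B$ and $X=\Sigma$ uniquely
minimizes $\ell_\theta(\cdot,\Sigma)$. This gives the minimax property and $X^\star_\theta=X^\circ$.

Conversely, let the minimax property hold at $\theta$, with maximizer $\Sigma^\star$. As $\B$
contains two points, the value of (P$_1$) is positive, and so $\theta<1$. We have
$\ell_\theta(X^\star_\theta,\Sigma^\star)\le\min_X\ell_\theta(X,\Sigma^\star)$, which forces
$\Sigma^\star=X^\star_\theta$. In particular, $\Sigma^\star$ is diagonal. It maximizes
$\min_X\ell_\theta(X,\Sigma)=-(1-\theta)\fro{\Sigma}^2$ on $\B$, so $\Sigma^\star=X^\circ$ by
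Lemma~\ref{lem:s}. Therefore $\sup_{\Sigma\in\B}\ell_\theta(X^\circ,\Sigma)=\ell_\theta(X^\circ,X^\circ)$,
that is, $\theta\le\theta^\star$.

Finally, suppose that $0<\theta^\star<\theta$ and $X^\star_\theta=X^\circ$. By Lemma~\ref{lem:opt},
$X^\circ=\sum_l\pi_l\Sigma_l$ is a convex combination of maximizers of
$\ell_\theta(X^\circ,\cdot)$ on $\B$. Averaging \eqref{eq:cert2} at the weight $\theta^\star$ gives
$\sum_l\pi_l\fro{\Sigma_l-X^\circ}^2\le0$. Hence $X^\circ$ is itself a maximizer, which
contradicts $\theta>\theta^\star$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:red} and~\ref{prop:low}}

\begin{lemma}[Properties of $f$]\label{lem:f}
Assumption~\ref{as:aff} implies the following.
\begin{enumerate}[label=(\roman*)]
\item The function $w(r)/r$ is non-decreasing, and $w(r)/r^2$ is non-increasing.
\item The function $f$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly
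to $\infty$ on $[1,\infty)$. Assumptions~\ref{as:D} and~\ref{as:in} hold with $d(a,b)=f(a/b)$,
and $\B$ and $\C$ are compact.
\item We have $f(2-r)<f(r)$ for $r\in(0,1)$, and $u\mapsto f(\exp u)$ is convex.
\item The function $m$ is strictly increasing with $m(0)=1$, and
$r_\pm(e)=1\pm\sqrt{2w(1)e}+\mathcal O(e)$ as $e\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from $w(r)/r=\int_0^1w'(ru)\,\mathrm du$. It gives $w(r)\le w(1)r$ for
$r\le1$ and $w(r)\le w(1)r^2$ for $r\ge1$, so the integral defining $f$ diverges at both ends.
The derivative $f'(r)=(r-1)/w(r)$ has the sign of $r-1$ and increases on $(0,1]$. This proves (ii).

For $t\in(0,1)$ we have $f(1\pm t)=\int_0^tu/w(1\pm u)\,\mathrm du$, and $w$ is strictly
increasing. This gives the inequality in (iii). By (i), the function
$rf'(r)=-(1-r)\,r/w(r)=(1-1/r)\,r^2/w(r)$ increases on $(0,1]$ and on $[1,\infty)$, which gives
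the convexity.

Let $e>0$ and $r_\pm=r_\pm(e)$. Monotonicity of $w$ yields
$(r_+-1)^2/(2w(r_+))\le e\le(1-r_-)^2/(2w(r_-))$. Hence
\[
 f'(r_+)^2\le\frac{2e}{w(r_+)}<\frac{2e}{w(r_-)}\le f'(r_-)^2,
\]
and $2m'(e)=1/f'(r_+)-1/|f'(r_-)|>0$. The expansion of $r_\pm$ follows from
$f(r)=(r-1)^2/(2w(1))+\mathcal O(|r-1|^3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
As $\Diag(\sigma)\in\B$ for $\sigma\in\C$, only ``$\le$'' needs proof. Write $\Sigma\in\B$ as
$\Sh^{1/2}Z\Sh^{1/2}$ with $Z=U\Diag(z)U^\top$, where $U$ is orthogonal and $\sum_jf(z_j)\le\eps$.
Since $2\xh_i\xh_j\le\xh_i^2+\xh_j^2$,
\[
 \fro{\Sigma}^2=\sum_{i,j}\xh_i\xh_jZ_{ij}^2\le\sum_i\xh_i^2(Z^2)_{ii}=\sum_{i,j}U_{ij}^2\,\xh_i^2z_j^2 .
\]
Together with $\Sigma_{ii}=\sum_jU_{ij}^2\xh_iz_j$, this gives
\[
 \ell_\theta(\Diag(x),\Sigma)\le\sum_{i,j}U_{ij}^2\big(x_i^2-2x_i\xh_iz_j+\theta\xh_i^2z_j^2\big).
\]
The matrix $(U_{ij}^2)$ is doubly stochastic and hence, by Birkhoff's theorem, a convex
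combination of permutation matrices. For some permutation $\pi$, the right-hand side is
therefore at most $\ell_\theta(x,\sigma)$ with $\sigma_i=\xh_iz_{\pi(i)}$. This vector belongs to $\C$.
\end{proof}

The Wasserstein divergence equals the minimum of $\fro{\Sigma^{1/2}U-\Sh^{1/2}}^2$ over
orthogonal $U$ \cite[Theorem~1]{BJL}. Its ball is therefore
\begin{equation}\label{eq:W}
 \B=\{LL^\top: L\in\R^{p\times p},\ \fro{L-R}^2\le\eps\},\qquad R=\Sh^{1/2}.
\end{equation}
The two quadratic divergences equal $\sum_{i,j}\omega_i(\Sigma-\Sh)_{ij}^2$. These three
divergences thus have compact balls. They satisfy Assumption~\ref{as:D} with the generators
$(\sqrt a-\sqrt b)^2$, $(a-b)^2$ and $(a-b)^2/b$.

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We may assume that $\theta>0$. Put $y=x^\star_\theta/\theta$ and $Y=\Diag(y)$. By
Lemma~\ref{lem:opt} and \eqref{eq:far}, $X^\star_\theta$ is a convex combination of points of $\B$
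farthest from $Y$. Under Assumption~\ref{as:aff} these points can be taken diagonal, by
Proposition~\ref{prop:red} and Lemma~\ref{lem:opt} with $K=\C$. Suppose that $y_i<\xh_i$. As
$(x^\star_\theta)_i\le y_i$, one of the points satisfies $\Sigma_{ii}\le y_i<\xh_i$. We construct a
point of $\B$ strictly farther from $Y$, which is a contradiction.

Under Assumption~\ref{as:aff}, and for the quadratic divergences, raise the entry $\Sigma_{ii}$ to
$2\xh_i-\Sigma_{ii}$. The matrix stays positive semidefinite. Its divergence decreases by
Lemma~\ref{lem:f}(iii) in the first case and is unchanged in the second. Its distance from $Y$
grows because $2\xh_i-\Sigma_{ii}-y_i>y_i-\Sigma_{ii}\ge0$.

For the Wasserstein divergence, write $\Sigma=LL^\top$ as in \eqref{eq:W}. Replacing the entries of
$L$ by their absolute values does not increase $\fro{L-R}$, keeps the diagonal of $LL^\top$, and
does not decrease the modulus of any off-diagonal entry. We may thus assume that $L$ has
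non-negative entries. As $L_{ii}^2\le\Sigma_{ii}<\xh_i$, we have $L_{ii}=\sqrt{\xh_i}-t$ with $t>0$.
Raising this entry to $\sqrt{\xh_i}+t$ gives a matrix $\Sigma'\in\B$. Its off-diagonal entries are
at least those of $\Sigma$, which are non-negative, and its only changed diagonal entry is
$\Sigma'_{ii}>\Sigma_{ii}$. Moreover,
\[
 \Sigma'_{ii}+\Sigma_{ii}\ge(\sqrt{\xh_i}+t)^2+(\sqrt{\xh_i}-t)^2>2y_i .
\]
Hence $(\Sigma'_{ii}-y_i)^2>(\Sigma_{ii}-y_i)^2$, and $\Sigma'$ is strictly farther from $Y$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:far} and Assertion (iii)}
With $r=a/b$, $k=c/b\ge1$ and $t=\mu/b^2$, equation \eqref{eq:branch} becomes
\begin{equation}\label{eq:norm}
 r-k=tf'(r).
\end{equation}
For $r\ne1$ it reads $T_k(r)=t$, where $T_k(r)=(r-k)/f'(r)=w(r)(r-k)/(r-1)$.

\begin{lemma}[The two branches]\label{lem:branch}
Let Assumption~\ref{as:aff} hold, $k\ge1$ and $t>0$.
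\begin{enumerate}[label=(\roman*)]
\item We have $T_k'>0$ on $(0,1)\cup(k,\infty)$. Equation \eqref{eq:norm} has a smallest root
$\rho^-(t)\le1$ and a largest root $\rho^+(t)\ge k$. It has no other root, except possibly $r=1$ when $k=1$.
\item Both roots are continuous and non-decreasing in $t$, and strictly increasing where they
differ from~$1$. We have $\rho^-(0+)=0$, $\rho^-(\infty)=1$ and $\rho^+(\infty)=\infty$.
\item The functions $\tau\mapsto f(\rho^\pm(\exp\tau))$ are continuously differentiable and convex.
They are strictly convex where $\rho^\pm\neq1$ and have derivative $0$ where $\rho^\pm=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k>1$. Then $r=1$ is not a root, and $T_k$ is positive exactly on $(0,1)\cup(k,\infty)$. There
\[
 (\log T_k)'(r)=\frac{w'(r)}{w(r)}+\frac{k-1}{(r-k)(r-1)}>0 .
\]
As $w(0+)=0$ and $w(\infty)=\infty$, the function $T_k$ maps each of the two intervals
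increasingly onto $(0,\infty)$. This proves (i) and (ii). Along either branch
$r=\rho^\pm(\exp\tau)$ we have
\[
 \frac{\mathrm d}{\mathrm d\tau}f(r)=\frac{f'(r)}{(\log T_k)'(r)}=\frac1{\Psi(r)},\qquad
 \Psi(r)=\frac{w'(r)}{r-1}+\frac{(k-1)\,w(r)}{(r-k)(r-1)^2}.
\]
On $(0,1)$, both terms of $\Psi$ are negative with strictly increasing modulus, because $w$ and
$w'$ are non-decreasing. On $(k,\infty)$, both are positive and strictly decreasing, because
$w'(r)/r$ and $w(r)/r^2$ are non-increasing and $r/(r-1)$ is strictly decreasing. On each interval
$1/\Psi$ is thus strictly increasing, which proves (iii).

For $k=1$ we have $T_1=w$, so $\rho^-(t)=\min\{1,w^{-1}(t)\}$ and $\rho^+(t)=\max\{1,w^{-1}(t)\}$.
Since $f'(1)=0$, the derivative in (iii) exists everywhere and equals $(r-1)/w'(r)$ at
$r=\rho^\pm$. This function of $r$ is continuous, and it is strictly increasing by the argument just given.
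\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
By Lemma~\ref{lem:branch}, each $F_j$ is differentiable and convex in $\log\mu$. The function
$F_0$ decreases from $\infty$ to $-\eps$, strictly as long as it exceeds $-\eps$, so it has exactly
one root. For $j\ge1$ we have $F_j(\infty)=\infty$, so $F_j$ has a largest root if it has any.

Let $\sigma\in\C$ be farthest from $y$, and put $r_i=\sigma_i/\xh_i$ and $k_i=y_i/\xh_i$. Then $r$
maximizes $\frac12\sum_i\xh_i^2(r_i-k_i)^2$ over $(0,\infty)^p$ subject to $\sum_if(r_i)\le\eps$.
The objective is strictly convex, so the constraint is active. Its gradient $g$, with entries
$g_i=f'(r_i)$, is non-zero because $\eps>0$. As $f$ is twice continuously differentiable, the
first- and second-order necessary conditions apply. There is $\mu\ge0$ with
$\xh_i^2(r_i-k_i)=\mu g_i$ for all $i$, and $\mu>0$ because $\sigma\ne y$. Moreover, with
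$h_i=\xh_i^2-\mu f''(r_i)$,
\begin{equation}\label{eq:soc}
 \sum_ih_iu_i^2\le0\qquad\text{whenever}\qquad\sum_ig_iu_i=0 .
\end{equation}
In particular, $r_i$ solves \eqref{eq:norm} with $k=k_i$ and $t=t_i=\mu/\xh_i^2$.

We first identify the branches. If $r_i=1$, then $k_i=1$ and $g_i=0$, so \eqref{eq:soc} gives
$h_i\le0$. As $f''(1)=1/w(1)$, this means $t_i\ge w(1)$, and $r_i=1$ is the smallest root. If
$r_i\ne1$, then differentiating $T_k=(r-k)/f'$ shows that $h_i=\xh_i^2g_iT_{k_i}'(r_i)$, which has
the sign of $r_i-1$. If two entries of $r$ exceeded $1$, then a non-zero vector $u\perp g$
supported on these two entries would violate \eqref{eq:soc}. Hence either $r\le1$ and
$\sigma=a^0(\mu)$, or there is exactly one $j$ with $r_j>1$ and $\sigma=a^j(\mu)$. In the first
case $F_0(\mu)=0$, and so $\sigma=\sigma^0(y)$.

In the second case $F_j(\mu)=0$, and we must show that $\mu$ is the largest root. Implicit
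differentiation gives $\mathrm dr_i/\mathrm d\mu=g_i/h_i$ if $r_i\ne1$, and the entries with
$r_i=1$ do not contribute to $F_j'(\mu)$ by Lemma~\ref{lem:branch}(iii). Thus
\[
 F_j'(\mu)=\frac{g_j^2}{h_j}-A,\qquad A=\sum_{i:\,r_i<1}\frac{g_i^2}{|h_i|}.
\]
Suppose that $F_j'(\mu)<0$, so that $A>g_j^2/h_j>0$. Put $u_j=A/g_j$, put $u_i=g_i/h_i$ if $r_i<1$,
and put $u_i=0$ otherwise. Then $\sum_ig_iu_i=0$ and $\sum_ih_iu_i^2=A(Ah_j/g_j^2-1)>0$,
contradicting \eqref{eq:soc}. Hence $F_j'(\mu)\ge0$. On $[\mu,\infty)$ the $j$-th branch stays
above $1$, so $F_j$ is strictly convex in $\log\mu$ there. It follows that $F_j>0$ on
$(\mu,\infty)$, and $\sigma=\sigma^j(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $x\ge\theta\xh$. All candidates lie in $\C$. By \eqref{eq:far} and Proposition~\ref{prop:far},
the maximizers of $\ell_\theta(x,\cdot)$ on $\C$ are therefore exactly the best candidates
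$\sigma^j(x/\theta)$. With Proposition~\ref{prop:red} this proves \eqref{eq:finite}. By
assertion~(i) and Proposition~\ref{prop:red}, $x^\star_\theta$ minimizes
$J(x)=\max_{\sigma\in\C}\ell_\theta(x,\sigma)$, and $x_\theta^\star\ge\theta\xh$ by
Proposition~\ref{prop:low}. Lemma~\ref{lem:opt} now gives the characterization.
\end{proof}

\section{Proofs of Section~\ref{sec:prop}}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
We use the following guarantee \cite[Theorem~2.4]{Bub}. Let a convex function with values in
$[-B,B]$ be defined on a convex body in $\R^p$ that lies between two balls whose radii have
ratio $q\ge1$. After $N\ge2p^2\log q$ iterations, the ellipsoid method has an optimality gap of at
most $2Bq\exp(-N/(2p^2))$.

The vector $x^\star_\theta$ lies in the convex hull of $\C$ and dominates $\theta\xh$, so it
belongs to the box $\theta\xh\le x\le r_+(\eps)\xh$. On this box, \eqref{eq:finite} gives the
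value $J(x)$, and a best candidate $\sigma^j$ gives the subgradient $2(x-\sigma^j)$. We may take
$B=r_+(\eps)^2\fro{\Sh}^2$, because both $\|x-\sigma\|_2^2$ and $\|\sigma\|_2^2$ are at most this
number. After rescaling the box to a cube we have $q=\sqrt p$. Thus
$\mathcal O(p^2\log(p/\delta))$ iterations give a gap of at most $\delta^2B$. By strong convexity,
$\|x-x^\star_\theta\|_2^2\le J(x)-J(x^\star_\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infl}]
Write $x=x^\star_\theta$, and recall that $x$ is a convex combination of maximizers of
$\ell_\theta(x,\cdot)$ on~$\C$. Suppose that $i<j$ and $x_i>x_j$. Then some maximizer has
$\sigma_i>\sigma_j$. The convexity of $f(\exp u)$ and $\xh_i\le\xh_j$ give
\[
 f(\sigma_j/\xh_i)+f(\sigma_i/\xh_j)\le f(\sigma_i/\xh_i)+f(\sigma_j/\xh_j).
\]
Swapping $\sigma_i$ and $\sigma_j$ is therefore feasible, and it raises the loss by
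$2(x_i-x_j)(\sigma_i-\sigma_j)>0$. This contradiction proves the first claim.

Now let $\theta=1$, and describe maximizers by the ratios $r_i=\sigma_i/\xh_i$.
Proposition~\ref{prop:low} gives $k_i\ge1$. If $k_i>1$, then some maximizer has $r_i\ge k_i$. Put
$e_l=f(r_l)$ for all $l$. Replacing $r_i=r_+(e_i)$ by $r_-(e_i)$ is feasible and so cannot increase
the distance from $x$. Hence
\[
 \alpha:=r_i-k_i\ge k_i-r_-(e_i),\qquad\text{that is,}\qquad k_i\le m(e_i).
\]
In particular, $k_i\le m(\eps)$. Suppose that $k_j<k_i$ for some $j>i$. By
Proposition~\ref{prop:far} we have $r_j=r_-(e_j)\le1$, and comparison with $r_+(e_j)$ gives
$m(e_j)\le k_j$. As $m$ is increasing, $e_j<e_i$. Thus $r_j>r_-(e_i)$ and
$0\le\beta:=k_j-r_j<\alpha$. Swapping the ratios $r_i$ and $r_j$ is feasible. After the swap,
these two entries contribute
\[
 \xh_i^2(k_i-r_j)^2+\xh_j^2(r_i-k_j)^2>\xh_i^2\beta^2+\xh_j^2\alpha^2\ge\xh_i^2\alpha^2+\xh_j^2\beta^2
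\]
to the squared distance, where the last expression is their contribution before the swap. This
contradiction shows that $k_1\le\dots\le k_p$.

Finally, we record that
\begin{equation}\label{eq:noshrink}
 k_i=1\quad\Longrightarrow\quad r_i\ge1\ \text{ at every farthest point}.
\end{equation}
Otherwise, replacing $r_i$ by $2-r_i$ would give a farthest point at which the constraint is
inactive, by Lemma~\ref{lem:f}(iii). If $k_p=1$, then $x=\xh$, and by \eqref{eq:noshrink} all
maximizers satisfy $\sigma\ge\xh$ and $\sigma\neq\xh$. No convex combination of such points equals
$\xh$. Hence $k_p>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rel}]
Assumption~\ref{as:in} gives $0\notin\B$, so $\fro{\Sigma}^2$ lies between two positive constants
on $\B$. The optimal value $v(\theta)$ is therefore Lipschitz and strictly increasing. Choosing
$X=0$ shows that $v(0)\le0$, while $v(1)>0$. At the root, we have
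$\max_{\Sigma\in\B}\ell_{\theta_{\rm r}}(X,\Sigma)\ge0$ with equality only for
$X=X^\star_{\theta_{\rm r}}$. This maximum has the same sign as
$\max_{\Sigma\in\B}\fro{X-\Sigma}^2/\fro{\Sigma}^2-(1-\theta_{\rm r})$.
\end{proof}

\section{Proofs of Section~\ref{sec:zoo}}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:zoo}]
For the first four divergences, $(r-1)/f'(r)$ is the function $w$ in Table~\ref{tab}. The
derivatives $w'(r)$ are
\[
 2,\qquad\frac12\int_1^2ar^{a-1}\,\mathrm da,\qquad4r,\qquad2-\frac2{(1+r)^2}=\frac{2r(r+2)}{(1+r)^2}.
\]
Each is positive and non-decreasing, and each is non-increasing after division by $r$. Hence
Assumption~\ref{as:aff} holds. Assumption~\ref{as:D} and compactness follow from
Lemma~\ref{lem:f} and from the discussion of \eqref{eq:W}. Once we know that $\theta^\star>0$,
Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:low} give
$X^\circ=X^\star_{\theta^\star}\succeq\theta^\star\Sh$, that is, $\theta^\star\le\overline\theta$.
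It remains to prove the lower bounds and the expansions.

\textbf{Affine-Invariant Divergences:} Let $\theta=\overline\theta/m(\eps)$ and
$y=x^\circ/\theta$, so that $k_i=y_i/\xh_i\ge m(\eps)$ for all $i$. If a point of $\C$ farthest from
$y$ has a ratio $r_j=r_+(e)>1$, then $m(e)\le k_j$, and replacing $r_j$ by $r_-(e)$ does not
decrease the distance. By Proposition~\ref{prop:far}, $\sigma^0(y)$ is thus a farthest point. The
definition of $x^\circ$ gives
\[
 x_i^\circ-y_i=\mu\,\partial_ad(x_i^\circ,\xh_i)\quad\text{with}\quad\mu=\frac{(1-\theta)\gamma^\star}{2\theta},
 \qquad x_i^\circ<\xh_i,\qquad\sum_id(x_i^\circ,\xh_i)=\eps .
\]
Hence $x^\circ=\sigma^0(y)$. By Proposition~\ref{prop:red}, $X^\circ$ maximizes
$\ell_\theta(X^\circ,\cdot)$ on $\B$, so $\theta\le\theta^\star$. The largest term of
$\sum_if(x^\circ_i/\xh_i)=\eps$ is $f(\overline\theta)$, and therefore
$r_-(\eps)\le\overline\theta\le r_-(\eps/p)$. Lemma~\ref{lem:f}(iv) now gives
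$1-\overline\theta=\Theta(\sqrt\eps)$ and $m(\eps)=1+\mathcal O(\eps)$.

\textbf{Wasserstein Divergence:} The equation defining $s$ reads
$(2x_i^\circ+\gamma^\star)\sqrt{x_i^\circ}=\gamma^\star\sqrt{\xh_i}$, also when $\xh_i=0$. Hence
$L^\circ=(X^\circ)^{1/2}$ is a stationary point of the quadratic function
$Q(L)=2\langle X^\circ,LL^\top\rangle+\gamma^\star\fro{L-R}^2$, and
$Q(L)-Q(L^\circ)\ge\gamma^\star\fro{L-L^\circ}^2$. For $\Sigma=LL^\top$ as in \eqref{eq:W} we have
$\fro{L-R}^2\le\eps=\fro{L^\circ-R}^2$, and so
\[
 2\langle X^\circ,\Sigma-X^\circ\rangle\ge\gamma^\star\fro{L-L^\circ}^2
 \ge\frac{\gamma^\star\,\fro{\Sigma-X^\circ}^2}{(2\sqrt{\xh_p}+\sqrt\eps)^2}.
\]
The last step uses $\Sigma-X^\circ=L(L-L^\circ)^\top+(L-L^\circ)L^\circ$ and the bounds
$\sqrt{\xh_p}+\sqrt\eps$ and $\sqrt{\xh_p}$ on the spectral norms of $L$ and $L^\circ$. This is
\eqref{eq:cert2} at $\theta=\underline\theta$. As $\eps\downarrow0$ we have
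$x^\circ=\xh+\mathcal O(\sqrt\eps)$ and $\eps=4\sum_i(x_i^\circ)^3/(\gamma^\star)^2$, so
$1/\gamma^\star=\Theta(\sqrt\eps)$. Since $x_i^\circ/\xh_i=(1+2x_i^\circ/\gamma^\star)^{-2}$ for
$\xh_i>0$, both $\overline\theta$ and $\underline\theta$ equal $1-4\xh_p/\gamma^\star+\mathcal O(\eps)$.

\textbf{Quadratic Divergences:} Put $W=\Diag(\omega)\succeq\omega_pI_p$. For diagonal $X$ and
$E=\Sigma-X$,
\begin{equation}\label{eq:quad}
 D(\Sigma,\Sh)-D(X,\Sh)=2\langle W(X-\Sh),E\rangle+\Tr[E^2W].
\end{equation}
Here $x_i^\circ=\gamma^\star\omega_i\xh_i/(1+\gamma^\star\omega_i)$, that is,
$\gamma^\star W(X^\circ-\Sh)=-X^\circ$. For $X=X^\circ$ and $\Sigma\in\B$, the left side of
\eqref{eq:quad} is non-positive, so $2\langle X^\circ,E\rangle\ge\gamma^\star\omega_p\fro{E}^2$.
This is \eqref{eq:cert2} at $\theta=\gamma^\star\omega_p/(1+\gamma^\star\omega_p)=\overline\theta$.
Finally, $\eps=\sum_i\omega_i\xh_i^2/(1+\gamma^\star\omega_i)^2$ gives
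$1/\gamma^\star=\Theta(\sqrt\eps)$ and $1-\overline\theta=\Theta(\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aff}]
Put $k=m(\eps)$, $h=(r_+-r_-)/2$ and $x=(\xh_1,\dots,\xh_{p-1},k\xh_p)$. Then $x$ is the midpoint
of the two points $(\xh_1,\dots,\xh_{p-1},r_\pm\xh_p)\in\C$, which lie at distance $\xh_ph$ from
it. By Lemma~\ref{lem:opt} and Proposition~\ref{prop:red}, it suffices to show that no point of
$\C$ is farther.

Consider a farthest point with ratios $r_i$. The argument for \eqref{eq:noshrink} gives
$r_i\ge1$ for $i<p$. If all these ratios equal $1$, we are done. Otherwise,
Proposition~\ref{prop:far} shows that exactly one of them equals $r_+(e)$ with $e\in(0,\eps]$, the
others equal $1$, and $r_p=r_-(\eps-e)$. The function $(r_+(e)-1)^2$ vanishes at $0$ and is convex
in $e$, since its derivative is $2w(r_+(e))$. The function $(k-r_-(e))^2$ is concave in $e$, since
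its derivative is $2T_k(r_-(e))$. At $e=\eps$ it has value $h^2$ and derivative $2h/|f'(r_-)|$. The
squared distance is therefore at most
\[
 \xh_{p-1}^2\,\frac e\eps\,(r_+-1)^2+\xh_p^2\Big(h^2-\frac{2he}{|f'(r_-)|}\Big)\le\xh_p^2h^2,
\]
where the inequality is \eqref{eq:gap}. The limit follows from Lemma~\ref{lem:f}(iv) and
$|f'(r_-)|=(1-r_-)/w(r_-)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
The hypothesis gives $\eps\le\xh_p/49$, so Assumption~\ref{as:in} holds. Put
$P=\hat v_p\hat v_p^\top$ and $X=\Sh+\eps P$. The matrices $(R\pm\sqrt\eps P)^2\in\B$ have midpoint
$X$ and squared distance $4\eps\xh_p$ from it. By Lemma~\ref{lem:opt}, it suffices to show that
no $\Sigma\in\B$ is farther. In \eqref{eq:W}, write $L=R+aP+N$ with $N_{pp}=0$ and
$\fro N^2\le\beta^2:=\eps-a^2$. Then
\[
 \Sigma-X=(2a\sqrt{\xh_p}-\beta^2)P+(RN^\top+NR)+a(PN^\top+NP)+NN^\top .
\]
As $0\le(NN^\top)_{pp}\le\beta^2$, the $(p,p)$ entry has modulus at most
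$2|a|\sqrt{\xh_p}+\beta^2$. By the Cauchy-Schwarz inequality,
\[
 \fro{RN^\top+NR}^2\le\sum_{(i,j)\ne(p,p)}(\xh_i+\xh_j)(N_{ij}^2+N_{ji}^2)\le2(\xh_p+\xh_{p-1})\beta^2 .
\]
The last two terms of $\Sigma-X$ have total norm at most $\sqrt2|a|\beta+\beta^2\le2\sqrt\eps\beta$.
Bounding the $(p,p)$ entry and the remaining entries separately, we obtain
\begin{align*}
 \fro{\Sigma-X}^2&\le\big(2|a|\sqrt{\xh_p}+\beta^2\big)^2+\beta^2\Big(\sqrt{2(\xh_p+\xh_{p-1})}+2\sqrt\eps\Big)^2\\
 &\le4\xh_pa^2+\beta^2\big(2(\xh_p+\xh_{p-1})+12\sqrt{\eps\xh_p}+5\eps\big).
\end{align*}
By hypothesis, $12\sqrt{\eps\xh_p}+5\eps\le13\sqrt{\eps\xh_p}\le2(\xh_p-\xh_{p-1})$. The bound is
thus at most $4\xh_p(a^2+\beta^2)=4\eps\xh_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
Let $X$ be the diagonal matrix with the stated entries. It satisfies
$\theta W(X-\Sh)=-(1-\theta)\omega_pX$. With $E=\Sigma-X$, identity \eqref{eq:quad} gives
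\begin{align*}
 \ell_\theta(X,\Sigma)-\ell_\theta(X,X)&=\theta\fro E^2-2(1-\theta)\langle X,E\rangle\\
 &=\frac\theta{\omega_p}\Big(D(\Sigma,\Sh)-D(X,\Sh)-\Tr[E^2(W-\omega_pI_p)]\Big).
\end{align*}
The trace is non-negative. Thus every $\Sigma\in\PSD$ with $D(\Sigma,\Sh)=\eps$ at which it
vanishes is a maximizer. It vanishes on the line through $X$ with direction $\Sh$ in the
unweighted case, and with direction $\hat v_p\hat v_p^\top$ in the weighted case. Since
$\theta>\theta^\star=\overline\theta$, we have $x_i^\circ<X_{ii}\le\xh_i$ whenever $\xh_i>0$, so
$D(X,\Sh)<\eps$. The line therefore meets the surface $\Tr[(\Sigma-\Sh)^2W]=\eps$ on both sides of $X$.

Both intersection points are positive semidefinite. In the unweighted case they are
$(1\pm\sqrt\eps/\fro{\Sh})\Sh$, and $\eps<\fro{\Sh}^2$ by Assumption~\ref{as:in}. In the weighted
case they differ from $X$ only in the last diagonal entry, which is at least
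$\xh_p-\sqrt{\eps\xh_p}\ge0$. Hence $X$ is a convex combination of two maximizers, and
Lemma~\ref{lem:opt} shows that $X=X^\star_\theta$.
\end{proof}

\end{document}
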